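# Network Revenue Management with Demand Learning and Non-Concave Resource-Consumption Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that prices products made from shared resources often cares how much of each resource is used over the season. Existing learning algorithms need this concern to be a concave function of average consumption. That excludes supplier retention, volume rebates and the usual scale-free fairness indices. We remove the assumption.

We give one policy that, for every Lipschitz objective, every compact price set and every linear demand model, has regret $\tilde O(\sqrt T)$ for almost every vector of unit resource costs. If the costs are uniform on a cube of side $w$, its expected regret is $\tilde O(\min\{\sqrt{T/w},T^{2/3}\})$, with polynomial dependence on the numbers of products and resources. This rate is optimal in $T$ and $w$. Exceptional instances cannot be avoided: every non-concave objective has worst-case regret of order $T^{2/3}$. The policy extends to any demand model with confidence bounds, including nonparametric ones. The analysis rests on a geometric inequality: after a random linear tilt, any Lipschitz concave function is almost affine around the near-maximizers of any continuous function.

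## 1. Introduction

In price-based network revenue management (NRM), a retailer prices $N$ products over $T$ periods, and sales draw on $M$ resources that cannot be restocked (Gallego and van Ryzin 1997). Chen, Lyu, Wang and Zhou (2024) studied this model with two further features. The demand function must be learned, and the objective contains a regularizer $\phi$ of the season's average resource consumption. For linear demand and concave $\phi$ they obtained regret $\tilde O(N^{5/2}\sqrt T)$. They left other global objectives and nonparametric demand open.

Concavity is the standing assumption of this literature, yet it can fail in both of its motivating applications.

**Retailing.** A retailer balances its orders so that suppliers do not leave. The probability that a supplier stays is naturally S-shaped in its volume, so keeping two suppliers may be better than disappointing three. Volume rebates are convex.

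**Cloud computing.** Running a cluster has a large fixed cost, which rewards consolidation at low load. Congestion rewards balance at high load. The resulting objective is neither concave nor convex.

This paper determines the regret attainable for arbitrary Lipschitz objectives. Let $c\in\mathbb R^M$ be the known unit costs of the resources, such as wholesale prices. For linear demand, and up to logarithms, the rates are as follows.

| Regularizer | Worst case | $c$ uniform on a cube of side $w$ | Almost every $c$ |
|---|---|---|---|
| Concave (known) | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| Any Lipschitz (this paper) | $T^{2/3}$ | $\min\{\sqrt{T/w},T^{2/3}\}$ | $\sqrt T$ |

So concavity is exactly what a worst-case square-root guarantee requires, and it is unnecessary outside a null set of costs.

### 1.1 Main technical challenges

1. *Shadow prices see only the concave envelope of $\phi$.* Suppose consumption $s\in[0,1]$ earns revenue $s(1-s)$, and $\phi(s)=-s(1-s)/2$. The optimum is $s=1/2-c$. A Lagrangian method in effect replaces $\phi$ by its envelope $0$ and aims at $(1-c)/2$. It loses a constant per period for every small $c\ne0$.

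2. *Good plans do not average.* A mixture of near-optimal consumption vectors can be far from optimal. Each experiment must therefore be undone by consuming in the opposite direction, which costs revenue.

3. *Stability of the optimum is not enough.* For generic $c$, the $\epsilon$-optimal consumption vectors lie within $O(\sqrt\epsilon)$ of each other. But revenue, as a function of consumption, has kinks from price bounds and discrete prices. This argument therefore bounds the cost of undoing an experiment only by $O(\sqrt\epsilon)$. Square-root regret needs $\tilde O(\epsilon)$.

### 1.2 Our contributions

First, we prove the required $\tilde O(\epsilon)$ bound with no smoothness or non-degeneracy condition (Theorem 1). The proof places one Gibbs distribution on consumption vectors and another on shadow prices, and integrates a divergence.

Second, we give a policy that undoes each experiment at once and stops experimenting when this becomes too expensive (Theorem 2). It attains all three rates in the table without knowing $w$.

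Third, we prove matching lower bounds. Every non-concave regularizer has worst-case regret $\Omega(T^{2/3})$ (Theorem 3), and the dependence on $w$ is optimal (Theorem 4).

### 1.3 Related Works

**NRM with demand learning.** Besbes and Zeevi (2012), Badanidiyuru et al. (2018), Ferreira et al. (2018) and Miao and Wang (2024) treat inventory constraints without a regularizer. Offsetting a deviation in demand by an opposite one appears in Jasin (2014) and in the demand balancing of Miao and Wang (2024). We use this device to protect a non-concave objective.

**Global objectives.** Agrawal and Devanur (2019), Balseiro et al. (2021), Ma et al. (2022) and Chen et al. (2024) assume a concave global objective. We borrow optimism over mixtures of actions from Agrawal and Devanur. Our penalty constant plays the role of the bounded dual space of Chen et al.

Some special non-concave criteria have been studied for finitely many arms. Cassel et al. (2018) consider risk criteria under which a single arm is asymptotically optimal. Ben-Porat and Torkan (2023) find a $T^{2/3}$ rate when under-used arms depart. A $T^{2/3}$ upper bound alone is the familiar rate of exploring and then committing. We know of no earlier square-root guarantee for general Lipschitz objectives.

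**Generic and smoothed optimization.** Our cost model follows Spielman and Teng (2004). Random linear tilts stabilize optimizers (Kalai and Vempala 2005, Suggala and Netrapalli 2020) and give quadratic growth (see Drusvyatskiy et al. 2016). These results control the size of the near-optimal set. Theorem 1 controls its position relative to a second, nonsmooth function. Describing convex sets by Gibbs covariances is an idea we take from Kannan et al. (1995) and Bubeck and Eldan (2015).

### 1.4 Notations

Vector inequalities are coordinatewise. We write $\|\cdot\|$ for the $\ell_\infty$ norm and its induced matrix norm, $|\cdot|$ for the Euclidean norm, and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. Cubes are axis-parallel. The notation $\tilde O$ hides logarithmic factors.

### 1.5 Organization

Section 2 gives the model and Section 3 the policy. Sections 4 and 5 develop the statistical and geometric tools. Section 6 states the main result, Section 7 gives the lower bounds, and Section 8 concludes. Proofs are in the E-Companion.

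## 2. Model Description and Assumptions

The consumption matrix is $A\in\mathbb R_+^{M\times N}$. The initial inventory is $T\gamma$, with $\underline\gamma=\min_i\gamma_i>0$. In period $t$ the retailer either posts a price $p_t$ from a compact set $\mathcal P\subseteq[0,\bar p]^N$ or closes, which we write as $p_t=\varnothing$.

Demand $d_t\in[0,\bar d]^N$ has conditional mean $D(p_t)$ given the past and $p_t$. The function $D$ is unknown. Put $r(p)=\langle p,D(p)\rangle$ and $s(p)=AD(p)$. Closing gives zero demand and revenue.

A policy may randomize and must keep $\sum_tAd_t\le T\gamma$ almost surely. Its value is
$$
J^\pi=\mathbb E\Big[\sum_{t=1}^T r(p_t)+T\phi_c\Big(\frac1T\sum_{t=1}^TAd_t\Big)\Big],\qquad \phi_c(z)=\phi(z)-\langle c,z\rangle .
$$
The regularizer $\phi$ is defined on $\mathcal Z=\{z:0\le z\le\gamma\}$. The retailer knows $\phi$ and $c$. Chen et al. (2024) use this objective with $c=0$ and $\phi$ concave.

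### 2.1 The Regularizer: Assumption and Examples

**Assumption 1.** The function $\phi_c$ is $L$-Lipschitz on $\mathcal Z$ with respect to $\|\cdot\|$, for a known $L>0$.

When $c$ varies we hold $L$ fixed, and call $c$ *admissible* if Assumption 1 holds. The admissible costs form a convex set. If $\phi$ is $L_0$-Lipschitz, this set contains every $c$ with $\|c\|_1\le L-L_0$.

**Example 1: Supplier retention.** $\phi(z)=\sum_i\lambda_iF_i(z_i)$, where $F_i$ is a logistic probability that supplier $i$ stays.

**Example 2: Scale-free fairness.** $\phi(z)=\lambda(\sum_iz_i)^2/(\eta+M\sum_iz_i^2)$ with $\eta>0$ is a regularized form of Jain's index.

**Example 3: Volume rebates.** $\phi(z)=\sum_i\lambda_i\max\{z_i-q_i,0\}$.

### 2.2 Model Assumptions and Performance Measure

We need only that demand admits confidence bounds.

**Assumption 2.** From the first $t-1$ periods the retailer can compute continuous functions $\hat D_t:\mathcal P\to[0,\bar d]^N$ and $\rho_t:\mathcal P\to[0,1]$, both set to zero at $\varnothing$, with the following property. For any adaptive choice of actions, feasible or not, with probability at least $1-1/T$,
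$$
\|\hat D_t(p)-D(p)\|\le\bar d\,\rho_t(p),\qquad \sum_{u\le t}\rho_u(p_u)\le\Gamma t^\beta\qquad\text{for all }t\le T,\ p\in\mathcal P .
$$
Here $\beta\in[1/2,1)$ and, without loss of generality, $\Gamma\ge\sqrt{\ln(3MT)}$.

Linear demand satisfies this with $\beta=1/2$ and $\Gamma=\tilde O(N)$; see Section 4.

Let $J_{\rm opt}$ be the best value of a policy that knows the demand law. The regret is $\mathcal R(T)=J_{\rm opt}-J^\pi$. Define
$$
\bar r=N\bar p\bar d,\qquad \bar s=\max\{\|A\|\bar d,\|\gamma\|\},\qquad C=L+\frac{\bar r+L\bar s}{\underline\gamma},\qquad H=\bar r+C\bar s .
$$

A *plan* $\xi$ is a finitely supported distribution on $\mathcal P\cup\{\varnothing\}$. Functions of the price extend to plans by averaging. For a *target* $y\in\mathbb R^M$, let
$$
v(\xi,y)=r(\xi)-C\|s(\xi)-y\|,\qquad R(y)=\sup_\xi v(\xi,y).
$$
We call $R$ the *revenue frontier*. It is $C$-Lipschitz, and it is concave because $v$ is jointly concave. It does not depend on $c$. The fluid value and the optimality gap are
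$$
V(c)=\max_{z\in\mathcal Z}\{R(z)+\phi_c(z)\},\qquad g_c(z)=V(c)-R(z)-\phi_c(z)\in[0,2H].
$$

Jensen's inequality no longer makes the fluid value an upper bound, but concentration nearly does.

**Proposition 1.** $J_{\rm opt}\le TV(c)+H\sqrt{T\ln(2M)}$.

## 3. An Algorithm with Reversible Experiments

Let $\hat r_t(p)=\langle p,\hat D_t(p)\rangle$ and $\hat s_t(p)=A\hat D_t(p)$. The optimistic frontier in period $t$ is
$$
\overline R_t(y)=\max_\xi\big\{\hat r_t(\xi)+H\rho_t(\xi)-C\|\hat s_t(\xi)-y\|\big\}.\tag{1}
$$
An *optimistic target* is a maximizer of $\overline R_t+\phi_c$ over $\mathcal Z$. Each period is spent on one of two operations.

- To **probe** a target $y$, find a maximizer $\xi$ of (1) and draw the action from it. The probe has *width* $2H\rho_t(\xi)$ and *certificate* $\overline R_t(y)-2H\rho_t(\xi)$.
- To **replay** an earlier probe, draw a fresh action from its plan. The period inherits that probe's target and certificate.

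The policy keeps the average of all past targets at an *anchor* $z$, which is known to be $\epsilon$-optimal.

> **Algorithm 1.**
>
> 1. Probe an optimistic target $z$. Make this probe the anchor, and let $\ell_0$ be its certificate. Set $t=1$, $\epsilon=2H$ and $\Lambda=0$.
> 2. While $2(t+3)\le T$ and $\Lambda\le T\epsilon$:
>    - **Cycle.** Probe an optimistic target $x$, then $2x-z$, then $4z-3x$. Let $\ell_1,\ell_2,\ell_3$ be the certificates and $\omega$ the sum of the three widths. Set $t\leftarrow t+3$ and $\Lambda\leftarrow\Lambda+3\ell_0-\ell_1-\ell_2-\ell_3$.
>    - **Move** (only if $\omega\le\epsilon/2$). Compute $\Lambda'=\Lambda+t(2\ell_1-\ell_0-\ell_2)$. If $\Lambda'>T\epsilon$, reject the move and go to line 3. Otherwise replay the probe of $2x-z$ for $t$ periods, make the probe of $x$ the anchor, and set $(z,\ell_0,t,\epsilon,\Lambda)\leftarrow(x,\ell_1,2t,\epsilon/2,\Lambda')$.
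> 3. **Commit.** Replay the anchor until period $T$.
>
> *Safeguard:* close for good once some resource has fewer than $\bar s$ units left.

The first probe of a cycle tests a candidate $x$. The second tests the plan that would carry the historical average from $z$ to $x$. The third undoes both, since the three targets sum to $3z$.

The *deficit* $\Lambda$ is the certified revenue lost relative to having played the anchor from the start. The policy commits when this exceeds $T\epsilon$, the most that further learning could gain.

Problem (1) is a concave maximization, and a linear program when $\mathcal P$ is finite. The only non-convex step is finding an optimistic target. This is the $M$-dimensional fluid problem with $\overline R_t$ in place of $R$. We make no polynomial-time claim for it, since even with known demand it includes maximizing an arbitrary Lipschitz function.

## 4. Demand and Reward Estimation

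Assumption 2 holds in the following standard cases.

**Linear demand.** Let $D(p)=\alpha+Bp$, where each row of $[B\,|\,\alpha]$ has Euclidean norm at most $L_B$. No definiteness of $B$ is needed. Put $\tilde p=(p,1)$ and $U_t=I+\sum_{u<t}\tilde p_u\tilde p_u^\top$, summing over open periods. Take the ridge estimate clipped to $[0,\bar d]^N$, and
$$
\rho_t(p)=\min\{1,\kappa\|\tilde p\|_{U_t^{-1}}\},\qquad \kappa=\sqrt{(N+1)\ln\big(NT(1+T+TN\bar p^2)\big)}+L_B/\bar d .
$$
Theorem 2 of Abbasi-Yadkori et al. (2011) bounds the $U_t$-norm error of every row by $\bar d\kappa$, for all $t\le T$, with probability $1-1/T$. Their Lemma 11 gives $\sum_u\min\{1,\|\tilde p_u\|^2_{U_u^{-1}}\}\le2(N+1)\ln(1+T+TN\bar p^2)$. By Cauchy–Schwarz, $\beta=1/2$ and $\Gamma=\tilde O(N)$.

**Arbitrary demand on $n$ prices.** Sample means with Azuma–Hoeffding radii give $\beta=1/2$ and $\Gamma=\tilde O(\sqrt n)$.

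**Lipschitz demand.** Average over cells of side about $t^{-1/(N+2)}$, refresh the partition whenever $t$ doubles, and extend the resulting intervals by the known Lipschitz constant (cf. Kleinberg 2004). For fixed $N$ this gives $\beta=(N+1)/(N+2)$ and $\Gamma=\tilde O(1)$.

We analyze the *unstopped run* of a policy, which ignores the safeguard and agrees with the real run until the safeguard acts. Let $\xi_u$ and $y_u$ be its plan and target in period $u$. Let $\mathcal G$ be the event that the inequalities of Assumption 2 hold and that, for all $t\le T$,
$$
\Big\|\sum_{u\le t}\big(Ad_u-s(\xi_u)\big)\Big\|\le\bar s\,\Gamma\sqrt t,\qquad \sum_{u\le t}\big(\rho_u(\xi_u)-\rho_u(p_u)\big)\le\Gamma\sqrt t.\tag{2}
$$

**Lemma 1.** For any policy made of probes and replays, $\mathbb P(\mathcal G)\ge1-2/T$. On $\mathcal G$ the following hold.

(a) A probe of $y$ with plan $\xi$, width $\omega$ and certificate $\ell$ satisfies $R(y)-\omega\le\ell\le v(\xi,y)\le R(y)$.

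(b) If $y$ is an optimistic target, then also $\ell+\phi_c(y)\ge V(c)-\omega$.

(c) The probes in the first $t$ periods have total width at most $4H\Gamma t^\beta$.

The next lemma accounts for noise, missed targets and stock-outs.

**Lemma 2.** Consider such a policy, with the safeguard, and let $\bar y_t=\frac1t\sum_{u\le t}y_u$. Suppose that, for a constant $\mathcal E\ge0$, on $\mathcal G$ we have $\bar y_t\in\mathcal Z$ for all $t$ and
$$
\sum_{u\le T}v(\xi_u,y_u)+T\phi_c(\bar y_T)\ge TV(c)-\mathcal E .
$$
Then $\mathcal R(T)\le\mathcal E+7H\Gamma\sqrt T$.

## 5. Flatness of the Revenue Frontier near a Generic Optimum

With known demand, a cycle would lose
$$
\Psi(x,z)=3R(z)-R(x)-R(2x-z)-R(4z-3x)\in[0,6H].
$$
We measure the difficulty of an instance by comparing this loss with the gaps of $x$ and $z$:
$$
K_T(c)=\max\Big\{1,\ \max_{x,z\in\mathcal Z}\frac{\Psi(x,z)}{\max\{g_c(x),\,g_c(z),\,H/T\}}\Big\}.\tag{3}
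$$
The function $K_T$ is continuous in $c$ and nondecreasing in $T$. It can be of order $T$ when two distant optima tie. The following theorem shows that it is usually small. Note that the two functions in the theorem need not be related.

**Theorem 1 (Flatness).** Let $\mathcal Z\subset\mathbb R^M$ be a convex body and $G:\mathcal Z\to\mathbb R$ be continuous. Let $R:\mathbb R^M\to\mathbb R$ be concave and $C$-Lipschitz. Let $c$ be uniform on a cube of side $w$, and fix $\epsilon,\delta>0$. With probability at least
$$
1-\frac{3000(M+1)^3C}{w}\cdot\frac{\epsilon}{\delta},
$$
there is one affine function that is within $\delta$ of $R$ at all points $z+\lambda(x-z)$, where $|\lambda|\le3$ and $x,z$ are $\epsilon$-maximizers of $G-\langle c,\cdot\rangle$.

The idea is to map a cost vector to a softened optimal consumption, and then to a softened shadow price at that consumption. The divergence of this map is nonnegative. It measures how strongly near-optimal consumptions and near-optimal shadow prices spread in the same directions. Shadow prices are bounded, so the divergence is small on average. Where it is small, one shadow price describes $R$ throughout the near-optimal set.

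**Corollary 1.** Let $c$ be uniform on a cube of admissible costs of side $w$. Then for all $k\ge1$,
$$
\mathbb P\big(K_T(c)>k\big)\le\frac{\bar K}{k},\qquad \bar K=\frac{36000(M+1)^3C\log_2(8T)}{w}.
$$
Moreover, for almost every admissible $c$, $K_T(c)=O(\log^3T)$ as $T\to\infty$.

## 6. Main Result

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 has the following guarantees. In (a) and (b) the hidden constants are universal.

(a) For every admissible $c$,
$$
\mathcal R(T)=O\Big(H\min\big\{\Gamma\,K_T(c)^{1-\beta}\,T^\beta,\ (\Gamma T)^{1/(2-\beta)}\big\}\Big).
$$

(b) Fix $\phi$ and the demand model, and then draw $c$ uniformly from any cube of admissible costs of side $w$. Then
$$
\mathbb E_c\,\mathcal R(T)=O\Big(H\Gamma\,T^\beta\Big(\frac{M^3C\log(2T)}{w}\Big)^{1-\beta}\Big).
$$

(c) For every $\phi$, every demand model and almost every admissible $c$, $\mathcal R(T)=O(H\Gamma T^\beta\log^{3/2}T)$ as $T\to\infty$.

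**Remark 1.** Take linear demand and treat $\bar p,\bar d,L,L_B,\|A\|,\|\gamma\|$ and $1/\underline\gamma$ as constants. Then $C,H=O(N)$, and
$$
\mathbb E_c\,\mathcal R(T)=\tilde O\Big(\min\big\{N^{5/2}M^{3/2}\sqrt{T/w},\ N^{5/3}T^{2/3}\big\}\Big).
$$
The second bound holds for every $c$.

**Remark 2.** Optimism gives regret $O(H\Gamma T^\beta)$ for a concave regularizer (see the proof of Theorem 3(a)). By part (c), dropping concavity costs only logarithms at almost every $c$, for parametric and nonparametric demand alike.

**Remark 3.** The proof uses prices only as actions whose bounded reward and consumption admit confidence bounds. It therefore also covers stochastic bandits with knapsacks and an arbitrary Lipschitz objective of average consumption.

## 7. Lower Bounds

Let $\mathcal X=\{d\ge0:Ad\le\gamma\}$ be the set of feasible average sales.

**Theorem 3 (Dichotomy).** Fix $A$, $\gamma$ and a Lipschitz $\phi$, and let $c=0$.

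(a) If $d\mapsto\phi(Ad)$ is concave on $\mathcal X$, then regret $\tilde O(\sqrt T)$ is attainable for linear demand on every price set.

(b) Otherwise there is a set of two price vectors with the following property. For every large $T$, every policy has regret $\Omega(T^{2/3})$ on one of two linear demand models. These models have the same negative definite slope matrix, and their parameters are bounded uniformly in $T$.

Part (a) is essentially known (Agrawal and Devanur 2019, Chen et al. 2024). With Theorem 2(a), the dichotomy shows that no regularizer has a worst-case exponent strictly between $1/2$ and $2/3$.

**Theorem 4 (Optimality in $w$).** There are universal constants $c_1,w_0,T_0>0$ with the following property. Let $T\ge T_0$ and $0<w\le w_0$. Take one product, one resource, $\mathcal P=[1/8,7/8]$, and $c$ uniform on $[-w/2,w/2]$. There is a 1-Lipschitz regularizer such that every policy has
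$$
\mathbb E_c\,\mathcal R(T)\ge c_1\min\{\sqrt{T/w},\,T^{2/3}\}
$$
for some decreasing linear demand function that does not depend on $c$.

## 8. Conclusion

A non-concave global objective raises the worst-case regret of NRM with demand learning from $\sqrt T$ to $T^{2/3}$. For each objective and demand model, however, the square-root rate survives outside a null set of resource costs. The reason is that, near a generic optimum, experiments can be undone at a cost comparable to their own optimality gap.

We have not determined the best dependence on $M$ and $N$. Discontinuous objectives, such as hard quotas, are not covered. It is also open whether the policy can work with a constant-factor approximation algorithm for the fluid problem.

## References

Abbasi-Yadkori, Y., D. Pál, C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.

Agrawal, S., N. Devanur. 2019. Bandits with global convex constraints and objective. *Operations Research* 67(5).

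Badanidiyuru, A., R. Kleinberg, A. Slivkins. 2018. Bandits with knapsacks. *Journal of the ACM* 65(3).

Balseiro, S., H. Lu, V. Mirrokni. 2021. Regularized online allocation problems: Fairness and beyond. *ICML*. arXiv:2007.00514.

Ben-Porat, O., R. Torkan. 2023. Learning with exposure constraints in recommendation systems. *The Web Conference*.

Besbes, O., A. Zeevi. 2012. Blind network revenue management. *Operations Research* 60(6).

Broder, J., P. Rusmevichientong. 2012. Dynamic pricing under a general parametric choice model. *Operations Research* 60(4).

Bubeck, S., R. Eldan. 2015. The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*.

Cassel, A., S. Mannor, A. Zeevi. 2018. A general approach to multi-armed bandits under risk criteria. *COLT*.

Chen, X., J. Lyu, Y. Wang, Y. Zhou. 2024. Network revenue management with demand learning and fair resource-consumption balancing. *Production and Operations Management*. arXiv:2207.11159.

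Drusvyatskiy, D., A. Ioffe, A. Lewis. 2016. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization* 26(1).

Ferreira, K., D. Simchi-Levi, H. Wang. 2018. Online network revenue management using Thompson sampling. *Operations Research* 66(6).

Gallego, G., G. van Ryzin. 1997. A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research* 45(1).

Jasin, S. 2014. Reoptimization and self-adjusting price control for network revenue management. *Operations Research* 62(5).

Kalai, A., S. Vempala. 2005. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71(3).

Kannan, R., L. Lovász, M. Simonovits. 1995. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry* 13.

Kleinberg, R. 2004. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*.

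Ma, W., Y. Cao, D. Tsang, D. Xia. 2022. Optimal regularized online allocation by adaptive re-solving. arXiv:2209.00399.

Miao, S., Y. Wang. 2024. Demand balancing in primal-dual optimization for blind network revenue management. arXiv:2404.04467.

Spielman, D., S.-H. Teng. 2004. Smoothed analysis of algorithms. *Journal of the ACM* 51(3).

Suggala, A., P. Netrapalli. 2020. Online non-convex learning: Following the perturbed leader is optimal. *ALT*.

---

# E-Companion

## EC.1 Proofs Omitted in Sections 2 and 4

**Proof of Proposition 1.** Take any feasible policy. Let $\xi$ be the empirical distribution of its actions, and let $z=\frac1T\sum_tAd_t\in\mathcal Z$. By the definition of $R$,
$$
r(\xi)+\phi_c(z)\le V(c)+C\|s(\xi)-z\| .
$$
Each coordinate of $T(z-s(\xi))$ is a sum of $T$ martingale differences with conditional range at most $\bar s$. The sub-Gaussian maximal inequality gives $T\,\mathbb E\|s(\xi)-z\|\le\bar s\sqrt{T\ln(2M)}$. ∎

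**Proof of Lemma 1.** By Azuma–Hoeffding and a union bound, (2) fails with probability at most $(2M+1)Te^{-2\Gamma^2}\le1/T$.

On $\mathcal G$, every plan satisfies
$$
|\hat r_t(\xi)-r(\xi)|+C\|\hat s_t(\xi)-s(\xi)\|\le H\rho_t(\xi).
$$
So the objective in (1) lies between $v(\xi,y)$ and $v(\xi,y)+2H\rho_t(\xi)$. It follows that $\overline R_t\ge R$ and $\ell\le v(\xi,y)$, which gives (a).

An optimistic target has $\overline R_t(y)+\phi_c(y)\ge V(c)$, which gives (b). Part (c) follows from $\sum_{u\le t}\rho_u(\xi_u)\le\Gamma t^\beta+\Gamma\sqrt t\le2\Gamma t^\beta$. ∎

**Proof of Lemma 2.** In the unstopped run, let
$$
S_t=\sum_{u\le t}Ad_u,\qquad E=\sum_{u\le T}\|s(\xi_u)-y_u\|+\bar s\,\Gamma\sqrt T+\bar s .
$$
Let $\tau\le T$ be the number of periods before the safeguard acts. The real policy is feasible, and its value is at least $\mathbb EX$, where
$$
X=\sum_{u\le T}r(\xi_u)-(T-\tau)\bar r+T\phi_c(S_\tau/T).
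$$

On $\mathcal G$ we have $\|S_t-t\bar y_t\|\le E-\bar s$ for all $t$. If $\tau<T$, then some resource $i$ has
$$
T\gamma_i-\bar s<S_{\tau,i}\le\tau\gamma_i+E-\bar s .
$$
Hence $T-\tau\le E/\underline\gamma$. Also $\|S_\tau-T\bar y_T\|\le E+(T-\tau)\bar s$. By Assumption 1 and the definition of $C$,
$$
X\ge\sum_{u\le T}r(\xi_u)+T\phi_c(\bar y_T)-CE\ge TV(c)-\mathcal E-H(\Gamma\sqrt T+1).
$$

Off $\mathcal G$ we still have $X\ge TV(c)-2HT$, because $R\le\bar r$. This costs at most $4H$ in expectation. Proposition 1 completes the proof. ∎

## EC.2 Proofs Omitted in Section 5

The following lemma is a version, for level sets, of the covariance ellipsoid bound of Kannan et al. (1995).

**Lemma EC.1.** Let $f$ be a bounded convex function on a convex body $\mathcal K\subset\mathbb R^M$. Let $Y$ have density proportional to $e^{-f}$ on $\mathcal K$, with mean $\bar y$ and covariance $\Sigma$. Then for all $x\in\mathcal K$,
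$$
\|x-\bar y\|_{\Sigma^{-1}}\le\sqrt e\,\big(M+1+f(x)-\inf f\big).
$$

*Proof.* Assume $\inf f=0$, and let $t=1/(M+1+f(x))$. The map $y\mapsto(1-t)y+tx$ sends $\mathcal K$ into itself and has Jacobian $(1-t)^M$. It increases $f$ by at most $tf(x)$. So for every measurable $\psi\ge0$,
$$
\mathbb E\,\psi(Y)\ge(1-t)^Me^{-tf(x)}\,\mathbb E\,\psi\big((1-t)Y+tx\big).
$$
The factor on the right is at least $(1-t)^{1/t-1}\ge1/e$. Take $\psi(y)=\langle u,y-\bar y\rangle^2$ and apply Jensen's inequality. This gives $u^\top\Sigma u\ge t^2\langle u,x-\bar y\rangle^2/e$ for every $u$, which is the claim. ∎

**Proof of Theorem 1.** Put $m=M+1$, $a=\epsilon/m$ and $b=\delta/m$.

*A distribution on consumption vectors.* Let $G^\circ$ be the least concave majorant of $G$ on $\mathcal Z$. Consider the density on $\mathcal Z$ proportional to
$$
\exp\big((G^\circ(z)-\langle c,z\rangle)/a\big),
$$
with mean $\bar z(c)$ and covariance $\Sigma(c)$. The map $\bar z$ is smooth, with Jacobian $-\Sigma(c)/a$.

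The functions $G-\langle c,\cdot\rangle$ and $G^\circ-\langle c,\cdot\rangle$ have the same maximum. So an $\epsilon$-maximizer $x$ of the first is also an $\epsilon$-maximizer of the second. Lemma EC.1 gives $\|x-\bar z\|_{\Sigma^{-1}}\le2\sqrt e\,m$. Since $|1-\lambda|+|\lambda|\le7$, every point $y$ in the statement of the theorem satisfies
$$
\|y-\bar z\|_{\Sigma^{-1}}\le14\sqrt e\,m.\tag{4}
$$

*A distribution on shadow prices.* Define
$$
\mathcal Y=\{z+\lambda(x-z):x,z\in\mathcal Z,\ |\lambda|\le3\},\qquad \mathcal D=\{\mu:\|\mu\|_1\le C\},
$$
and let $q(\mu)=\max_{y\in\mathcal Y}\{R(y)-\langle\mu,y\rangle\}$. The function $q$ is convex and finite. Since $R$ has a supergradient in $\mathcal D$ at every point,
$$
R(y)=\min_{\mu\in\mathcal D}\{q(\mu)+\langle\mu,y\rangle\}\qquad(y\in\mathcal Y).\tag{5}
$$
Consider the density on $\mathcal D$ proportional to $\exp(-(q(\mu)+\langle\mu,y\rangle)/b)$, with mean $\bar\mu(y)$ and covariance $\Xi(y)$. The map $\bar\mu$ is smooth, with Jacobian $-\Xi(y)/b$.

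From now on, $\bar\mu$ and $\Xi$ are evaluated at $\bar z=\bar z(c)\in\mathcal Z$. Let $h(\mu)=q(\mu)+\langle\mu,\bar z\rangle-R(\bar z)$. By (5), the minimum of $h$ on $\mathcal D$ is zero. Lemma EC.1 gives
$$
\|\mu-\bar\mu\|_{\Xi^{-1}}\le\sqrt e\,\frac{\delta+h(\mu)}{b}\qquad(\mu\in\mathcal D).\tag{6}
$$

*The divergence.* Let $F(c)=\bar\mu(\bar z(c))$. By the chain rule,
$$
\operatorname{div}F=\frac{\operatorname{tr}(\Xi\Sigma)}{ab}\ge0 .
$$
Each coordinate $F_i$ lies in $[-C,C]$. Integrating $\partial_iF_i$ along coordinate $i$ of the cube gives $\mathbb E_c\,\partial_iF_i\le2C/w$. Hence $\mathbb E_c\operatorname{tr}(\Xi\Sigma)\le2MCab/w$. By Markov's inequality, the bound
$$
\sqrt{\operatorname{tr}(\Xi\Sigma)}\le\frac{b}{14em}\tag{7}
$$
fails with probability at most
$$
\frac{2(14e)^2Mm^2C}{w}\cdot\frac ab\le\frac{3000m^3C}{w}\cdot\frac\epsilon\delta .
$$

*Flatness.* Suppose (7) holds, and let $y$ be a point in the statement. For every $\mu\in\mathcal D$, inequalities (4), (6) and (7) give
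$$
|\langle\mu-\bar\mu,y-\bar z\rangle|\le\|\mu-\bar\mu\|_{\Xi^{-1}}\,\|y-\bar z\|_{\Sigma^{-1}}\sqrt{\operatorname{tr}(\Xi\Sigma)}\le\delta+h(\mu).
$$
The first step uses that $\sqrt{\operatorname{tr}(\Xi\Sigma)}$ is the Frobenius norm of $\Xi^{1/2}\Sigma^{1/2}$. By (5),
$$
R(y)-R(\bar z)-\langle\bar\mu,y-\bar z\rangle=\min_{\mu\in\mathcal D}\big\{h(\mu)+\langle\mu-\bar\mu,y-\bar z\rangle\big\}.
$$
Every term in the minimum is at least $-\delta$. The term at a zero of $h$ is at most $\delta$. ∎

**Proof of Corollary 1.** Apply Theorem 1 with $G=R+\phi$ and
$$
\epsilon_i=2^iH/T,\qquad \delta_i=k\epsilon_i/12,\qquad 0\le i\le\lceil\log_2(2T)\rceil .
$$
There are at most $\log_2(8T)$ scales. So all the conclusions hold together with probability at least $1-\bar K/k$.

Suppose they hold, and take $x,z\in\mathcal Z$. Let $\epsilon\in[H/T,2H]$ be the denominator in (3), and choose $\epsilon_i\in[\epsilon,2\epsilon]$. The expression defining $\Psi$ vanishes for affine functions. Therefore $\Psi(x,z)\le6\delta_i\le k\epsilon$, and $K_T(c)\le k$.

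In particular, $\mathbb P(K_{2^n}>n^3)=O(n^{-2})$. The Borel–Cantelli lemma and monotonicity in $T$ give $K_T=O(\log^3T)$ almost everywhere on the cube. The admissible set is convex, so up to a null set it is a countable union of cubes. ∎

## EC.3 Proof of Theorem 2

Work with the unstopped run on $\mathcal G$, and write $K=K_T(c)$. A *checkpoint* is the end of line 1, of a cycle, or of an executed move.

### Step I: Invariants

At every checkpoint,
$$
\sum_{u\le t}y_u=tz,\qquad \text{the certificates so far sum to }t\ell_0-\Lambda,\qquad \ell_0+\phi_c(z)\ge V(c)-\epsilon.\tag{8}
$$
The first two identities follow by induction from the updates. The third follows from Lemma 1(b): the initial width is at most $2H$, and a move requires $\omega\le\epsilon/2$. Together with Lemma 1(a), it yields
$$
g_c(z)\le\epsilon,\qquad R(z)-\epsilon\le\ell_0\le R(z).\tag{9}
$$

Inside a cycle, the cumulative targets are $tz+x$ and $(t-1)z+3x$. After $j\le t$ periods of a move, the cumulative target is $(t-j)z+2jx$. So the running average of the targets always lies in $\mathcal Z$.

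### Step II: Accuracy Improves with Time

The product $t\epsilon$ starts at $2H$. A move leaves it unchanged, and a cycle adds $3\epsilon$.

If a cycle has $\omega>\epsilon/2$, the addition is less than $6\omega$. A cycle with $\omega\le\epsilon/2$ occurs at most once for each value of $\epsilon$, so such cycles add at most $12H$ in total. By Lemma 1(c), at every checkpoint
$$
2H\le t\epsilon\le14H+24H\Gamma t^\beta\le38H\Gamma t^\beta.\tag{10}
$$
In particular $\epsilon\ge H/T$. Also, the values of $\epsilon$ over all cycles so far sum to at most $t\epsilon/3\le13H\Gamma t^\beta$.

### Step III: Bounding the Deficit

*Cycles.* By (9) and Lemma 1(a), a cycle adds at most $\Psi(x,z)+\omega$ to $\Lambda$. Lemma 1 also gives $g_c(x)\le\omega$. By (3), the addition is at most
$$
\min\{K\epsilon+2K\omega,\ 12H\}.
$$
All cycles up to time $t$ therefore add at most $\min\{21KH\Gamma t^\beta,\ 4Ht\}$.

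*Moves.* We first claim that
$$
2R(x)-R(z)-R(2x-z)\le\Psi(x,z).
$$
Subtract from $R$ an affine majorant that touches it at $z$. This changes neither side, and makes $R\le0=R(z)$. The left side is then at most $-R(2x-z)$, which is at most $\Psi(x,z)$.

By this claim, (9) and Lemma 1(a), a move proposed at time $t'$ has
$$
\Lambda'-\Lambda\le t'\big(\Psi(x,z)+\epsilon+\omega\big)\le\min\{\tfrac52Kt'\epsilon,\ 9Ht'\}.
$$
Here we used $\omega\le\epsilon/2$. The times of successive proposals at least double. Using (10) and summing geometric series, all proposals up to time $t$ contribute at most $\min\{325KH\Gamma t^\beta,\ 18Ht\}$.

Hence, at any checkpoint, both $\Lambda$ and any $\Lambda'$ computed there are at most
$$
350H\min\{K\Gamma t^\beta,\ t\}.\tag{11}
$$

### Step IV: Accuracy at Commitment

Let $t,\epsilon,\Lambda$ now denote the values on reaching line 3.

If the loop ended because $\Lambda$ or $\Lambda'$ exceeded $T\epsilon$, then $T\epsilon$ is at most (11). Otherwise $T<2(t+3)\le8t$. In that case the same conclusion follows from (10) and $\epsilon\le2H$. Using (10) once more,
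$$
T\epsilon\le350H\min\{K\Gamma t^\beta,\ t,\ \Gamma Tt^{\beta-1}\}.
$$

We eliminate $t$ by weighted geometric means. Combine the first and third terms with weights $1-\beta$ and $\beta$. Combine the second and third with weights $\frac{1-\beta}{2-\beta}$ and $\frac1{2-\beta}$. The result is
$$
T\epsilon\le350H\min\big\{\Gamma K^{1-\beta}T^\beta,\ (\Gamma T)^{1/(2-\beta)}\big\}.\tag{12}
$$

### Step V: Putting Things Together

If the last update of $\Lambda$ was a cycle, then $\Lambda\le T\epsilon+12H$. If it was a move, then $\Lambda\le2T\epsilon$. If there was none, $\Lambda=0$.

Committing preserves (8), with $T$ in place of $t$. By Lemma 1(a),
$$
\sum_{u\le T}v(\xi_u,y_u)+T\phi_c(\bar y_T)\ge T\big(\ell_0+\phi_c(z)\big)-\Lambda\ge TV(c)-3T\epsilon-12H .
$$
Lemma 2 and (12) give part (a), up to an additional $O(H\Gamma\sqrt T)$. This term is dominated by the first bound in (a). It is also dominated by the second when $\Gamma\le T^{1-\beta}$. When $\Gamma>T^{1-\beta}$, the second bound follows from the trivial estimate $\mathcal R(T)\le HT$.

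For part (b), admissibility forces $w\le2L\le2C$, so $\bar K\ge1$. Integrating the tail in Corollary 1 gives
$$
\mathbb E_cK^{1-\beta}\le\bar K^{1-\beta}/\beta\le2\bar K^{1-\beta}.
$$
Part (c) follows from Corollary 1 and $K^{1-\beta}\le\sqrt K$. ∎

## EC.4 Proofs Omitted in Section 7

**Proof of Theorem 3(a).** Replace $\phi$ by $z\mapsto\sup_{z'\in A\mathcal X}\{\phi(z')-L\|z-z'\|\}$. This function is concave and $L$-Lipschitz. It agrees with $\phi$ on $A\mathcal X$, so no policy changes value.

Probe an optimistic target in every period. By Lemma 1 and Jensen's inequality, Lemma 2 applies with $\mathcal E=4H\Gamma T^\beta$. ∎

Both lower bounds use the following observation. Suppose $s(p)\in\mathcal Z$ for all $p$, and let $\xi$ be the empirical distribution of a policy's actions. The martingale bound in the proof of Proposition 1 gives
$$
J^\pi=T\,\mathbb E\big[r(\xi)+\phi_c(s(\xi))\big]+O(\sqrt T).\tag{13}
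$$

**Proof of Theorem 3(b).**

*A dent in the regularizer.* The function $f(d)=\phi(Ad)$ is continuous, so it fails to be concave on some segment in the interior of $\mathcal X$. The same holds for $f-\eta_0|\cdot|^2$ when $\eta_0>0$ is small. Take a maximal open subsegment on which this function lies strictly below a given chord, and call its endpoints $a$ and $b$. With $e=b-a$ and $\eta=\eta_0|e|^2$,
$$
f(a+xe)\le(1-x)f(a)+xf(b)-\eta x(1-x)\qquad(0\le x\le1).\tag{14}
$$

*The instances.* Choose $u$ with $\langle u,a\rangle+f(a)=\langle u,b\rangle+f(b)$. For a large constant $\lambda$, let
$$
p^a=\lambda b+u,\qquad p^b=\lambda a+u,\qquad D_\pm(p)=a+b-\frac{p-u}{\lambda}\pm\theta e ,
$$
where $\theta=\theta_0T^{-1/3}$. Then $D_\pm(p^a)=a\pm\theta e$ and $D_\pm(p^b)=b\pm\theta e$. For large $T$ these vectors lie in a fixed compact subset of the interior of $\mathcal X$.

Let $L'=L\|Ae\|$. Since $a$ and $b$ have positive coordinates, we can fix $\lambda$ so large that:

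- both price vectors are positive;
- $\lambda|e|^2\ge16L'$;
- for all small $\theta$, both prices satisfy $r(p)-L\|s(p)\|\ge\eta$ in both models.

Demands are independent across products and take values in $\{0,\bar d\}$, with $\bar d=2\max\{\|a\|,\|b\|\}$. The Kullback–Leibler divergence between the models is at most $\kappa_0\theta^2$ per period, where $\kappa_0$ depends only on $a$ and $b$.

*Early actions are uninformed.* Let $n=\lfloor1/(8\kappa_0\theta^2)\rfloor$, which is at most $T$ for large $T$. By Pinsker's inequality, the laws of the first $n$ periods are within $1/4$ in total variation.

Let $\mathcal A$ be the event that at least $n/2$ of the first $n$ actions differ from $p^a$. On its complement, at least $n/2$ differ from $p^b$. We have $\mathbb P_+(\mathcal A)+\mathbb P_-(\mathcal A^c)\ge3/4$. The construction is symmetric in $a$ and $b$, so we may assume $\mathbb P_+(\mathcal A)\ge3/8$. We work under $D_+$.

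*Early mistakes are costly.* Let $x$ and $x_0$ be the fractions of the season spent at $p^b$ and closed. Replacing the closed periods by $p^a$ raises $r(\xi)+\phi(s(\xi))$ by at least $\eta x_0$. Now use (14), the choice of $u$, and $p^a-p^b=\lambda e$. They give
$$
\big[r(p^a)+\phi(s(p^a))\big]-\big[r(\xi)+\phi(s(\xi))\big]\ge Y-2L'\theta ,
$$
where
$$
Y=\eta x_0+\eta x(1-x)+x\theta\lambda|e|^2\ge0 .
$$

On $\mathcal A$ we have $x_0+x\ge n/(2T)$. If $x\ge1/2$, then $Y\ge\theta\lambda|e|^2/2$. Otherwise $Y\ge\eta n/(4T)$, which is at least as large when $\theta_0$ is a small constant. Hence
$$
\mathbb E_+Y-2L'\theta\ge\tfrac3{16}\theta\lambda|e|^2-2L'\theta\ge\tfrac1{16}\theta\lambda|e|^2 .
$$

Posting $p^a$ throughout triggers the safeguard with exponentially small probability. By (13), the regret is at least $T\theta\lambda|e|^2/16-O(\sqrt T)=\Omega(T^{2/3})$. ∎

**Proof of Theorem 4.** We bound the average regret under one prior on demand, separately for every fixed $c\in[-w/2,w/2]$. Fubini's theorem then gives a demand function that does not depend on $c$. Because the bound holds for each fixed $c$, we may replace $w$ by $\max\{w,T^{-1/3}\}$. So assume $w\ge T^{-1/3}$.

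*The instances.* Let $A=\gamma=1$, with Bernoulli demand, so that inventory never binds. Let $\phi(z)=-(1-w)z(1-z)$. Put
$$
h=\tfrac1{100}(w/T)^{1/4},\qquad \delta=h/w\le\tfrac1{100},\qquad n=\lfloor wT\rfloor .
$$
Draw $\theta$ uniformly from $[-h,h]^2$, and let
$$
D_\theta(p)=\frac{1+\theta_1-p}{1+\theta_2}\in[0.1,0.9].
$$

An action with mean demand $x$ earns $(1+\theta_1)x-(1+\theta_2)x^2$. This includes closing, where $x=0$. Adding $\phi_c(x)$ gives $(w+\theta_1-c)x-(w+\theta_2)x^2$. Its maximizer is
$$
x_\theta=x_0+\frac{\theta_1-2x_0\theta_2}{2(w+\theta_2)},\qquad x_0=\frac12-\frac c{2w}\in\Big[\frac14,\frac34\Big].\tag{15}
$$
Thus $|x_\theta-x_0|\le2\delta$, and some price in $\mathcal P$ induces $x_\theta$.

*Regret controls the first $n$ periods.* Let $X_t=D_\theta(p_t)$, with season average $\bar X$. By (13), the regret $\mathcal R_\theta$ satisfies
$$
\mathcal R_\theta+O(\sqrt T)\ge\mathbb E_\theta\Big[(1+\theta_2)\sum_{t\le T}(X_t-\bar X)^2+T(w+\theta_2)(\bar X-x_\theta)^2\Big]\ge0.49\,Q_\theta,\tag{16}
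$$
where $Q_\theta=\mathbb E_\theta\sum_{t\le n}(X_t-x_\theta)^2$. The hidden constant is universal.

*Pairing the instances.* As in Broder and Rusmevichientong (2012), we compare demand curves that cross. Let $\theta'=\theta+\frac h2(x_0,1)$. With prior probability at least $1/2$, $\theta'$ also lies in the square. For such a pair, direct calculation and (15) give
$$
|D_{\theta'}(p)-D_\theta(p)|\le h\,|D_\theta(p)-x_0|,\qquad |x_{\theta'}-x_\theta|\ge\frac{\delta}{16.2}-0.64\,\delta^2\ge\frac\delta{20}.\tag{17}
$$

We claim that $Q_\theta+Q_{\theta'}\ge n\delta^2/20000$. We may assume $Q_\theta\le n\delta^2$. Then $\mathbb E_\theta\sum_{t\le n}(X_t-x_0)^2\le10n\delta^2$. Two Bernoulli laws with means in $[0.1,0.9]$ have divergence at most 12 times the squared difference of their means. By (17), the divergence over the first $n$ periods is at most
$$
120h^2n\delta^2\le120\cdot10^{-8}.
$$
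So the two laws are within $1/2$ in total variation.

No action $p$ satisfies both $|D_\theta(p)-x_\theta|\le\delta/100$ and $|D_{\theta'}(p)-x_{\theta'}|\le\delta/100$. Otherwise the first part of (17) would give $|x_\theta-x_{\theta'}|\le0.02\delta+2.01h\delta<\delta/20$, contradicting the second part.

Hence, in each period $t\le n$, the probabilities under $\theta$ and $\theta'$ of missing the respective optimum by more than $\delta/100$ sum to at least $1/2$. This proves the claim.

*Averaging.* We have $n\delta^2\ge\frac12\cdot10^{-4}\sqrt{T/w}$. For small $w_0$ and large $T_0$, the $O(\sqrt T)$ term in (16) is absorbed. So $\mathcal R_\theta+\mathcal R_{\theta'}=\Omega(\sqrt{T/w})$ for every pair. Regret is nonnegative, and the map $\theta\mapsto\theta'$ preserves Lebesgue measure. Therefore the prior average of $\mathcal R_\theta$ is $\Omega(\sqrt{T/w})$. ∎
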